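# When Attrition Prevents Identification in Randomized Experiments: A Short Proof of a Corrected Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization does not protect an experiment whose outcomes go missing. Martel García (2013) proposed three graphical conditions as necessary and sufficient for attrition to leave the average treatment effect unidentified. As printed they are not necessary. I give a counterexample, correct the statement, and prove it with one construction. The setting is nonparametric, deterministic relations are allowed, the graph lets treatment affect the outcome, and the probability of response given treatment and covariates is positive. When the corrected conditions fail, conditioning recovers the average effect for all units or for respondents. When they hold, two models produce identical data while every unit's treatment effect differs by one. An appendix gives the exact criterion for two standard conditioning formulas in finite, strictly positive models.

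## 1 Introduction

An experimenter who loses some outcomes can hope to learn the average treatment effect (ATE) for all units or, failing that, for those who responded. Theorem 3 of Martel García (2013) asks which causal graphs allow neither. Its answer is that the effect is unidentified exactly when:

- treatment is a parent of attrition;
- attrition and the outcome share a cause; and
- no measured set d-separates attrition from the outcome, or from the treatment.

The "only if" half of this statement is false (Section 4.3). Two changes repair it. "Parent" must become "ancestor", and a set used to separate attrition from *treatment* must consist of pre-treatment variables. Both changes weaken the conditions, so the corrected theorem contains the printed "if" half. Post-treatment covariates remain allowed in the graph and in sets that separate attrition from the outcome.

I assume that response has positive probability given treatment and covariates, and that the graph has a directed path from treatment to outcome. Without such a path the effect is known to be zero. Models are otherwise unrestricted.

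The proof rests on one observation. If no measured set separates the outcome from attrition, their two mechanisms can share a coin that is independent of the treatment and the covariates. Let a unit respond exactly when this coin matches its treatment. The data then cannot tell an outcome that follows the coin from an outcome that follows the treatment.

## 2 Literature review

Martel García (2013) builds on the account of selection bias in Hernán, Hernández-Díaz and Robins (2004). His proof treats two cases. When the outcome mediates between treatment and attrition, it appeals to a separate remark. When attrition is a collider, it passes from an open path to a statistical dependence. Neither case exhibits two models with the same data and different effects. I know of no other proof of this particular theorem. All references to it are to the draft of January 20, 2013.

The closest later result is by Mohan and Pearl (2014). They characterize recovery of the outcome's interventional distribution under attrition in terms of inducing paths between the outcome and its missingness indicator. Equation 1 below is their formula in terms of means, and Corollary 1 is the counterpart of their criterion for the ATE. Failure to recover a distribution does not by itself exclude recovering a difference of means, or an effect among respondents. The theorem studied here must exclude both.

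Shpitser, VanderWeele and Robins (2010) and Saadati and Tian (2019) give complete criteria for particular adjustment formulas. Mathur and Shpitser (2025) and Lin and Liu (2026) give graphical rules for analyses of selected samples. Karvanen (2026) proves non-identifiability by extending small counterexamples through graph operations, and his applications include a trial with missing outcomes.

The ingredients of my construction are known. The path in Step 1 is an inducing path (Verma and Pearl 1990). Parity models are a standard way to refute identifiability (Shpitser and Pearl 2006). Announcing whether neighbouring coins agree is the device of Chaum (1988). Closest of all, Evans (2021) uses parities to make two "densely connected" variables equal and independent of the other observed variables. He also makes those other variables mutually independent, and works with spanning trees and forests. That extra property is not needed here, so one path suffices. My contribution is the resulting direct proof and the correction to the statement. None of the results in this section is assumed below.

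## 3 Directed acyclic graphs and identification

### 3.1 Graphs and models

Graphs are finite directed acyclic graphs (DAGs). A bi-directed edge stands for an unmeasured common parent. Every node counts as its own ancestor and descendant.

**Definition 1 (Simple attrition DAG, after Martel García 2013).** *A simple attrition DAG (SADAG) contains a treatment $Z$ with no parents, an unmeasured real outcome $Y^*$, and a binary attrition indicator $R$ that is not an ancestor of $Y^*$. The recorded outcome $Y$ equals $Y^*$ if $R=0$ and is missing otherwise. The measured nodes are $Z$, $R$, $Y$ and a set $X$ of covariates.*

A *measured set* is a subset of $X\cup\{Z\}$. It is *pre-treatment* if it contains no descendant of $Z$.

A *model* makes each node a function of its parents and its own error term, with independent errors. A function may ignore some arguments, and the graph does not prescribe the state spaces of the outcome, covariates or hidden nodes. The model describes a single unit, so there is no interference.

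Fix two treatment values $z'$ and $z''$. Write $Y^*(z)$ for the outcome when $Z$ is set to $z$. Every model is required to give both values positive probability, to make $Y^*(z')$ and $Y^*(z'')$ integrable, and to satisfy

$$P(R=0\mid Z,X)>0\quad\text{almost surely.}$$

With $\tau=Y^*(z')-Y^*(z'')$ the unit's treatment effect, let

$$\mathrm{ATE}=E[\tau],\qquad \mathrm{ATE}_{R=0}=E[\tau\mid R=0].$$

### 3.2 Useful theorems and definitions

**Definition 2 (Identification).** *A quantity is identified if it takes the same value in any two models with the same distribution of $(Z,X,R,Y)$. The ATE is identifiable conditional on $R=0$ if at least one of $\mathrm{ATE}$ and $\mathrm{ATE}_{R=0}$ is identified.*

This formalizes the usage in the original paper, where the phrase covers both "representative" and "comparable" observed outcomes.

**Definition 3 (d-Separation).** *A collider on a path is a node into which both adjacent edges point. A path is open given $S$ if every collider has a descendant in $S$ and no other node of the path is in $S$. Write $(V\perp W\mid S)_{\mathcal G}$ if no path between $V$ and $W$ is open given $S$.*

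The only outside result used is the following.

**Theorem 1 (Soundness of d-separation, Pearl 2009, §1.2.3).** *For disjoint sets of nodes $V,W,S$, if $(V\perp W\mid S)_{\mathcal G}$ then $V$ and $W$ are independent given $S$ in every model.*

## 4 Examples and intuition

In these examples $Z$ is a fair bit, and $\oplus$ is addition modulo 2.

### 4.1 Example 1: The outcome and attrition share a hidden cause

Take $Z\to Y^*$, $Z\to R$ and $Y^*\leftarrow B\to R$, with $B$ an unmeasured fair coin. Put $R=Z\oplus B$. Respondents have $Z=B$, so the equations $Y^*=B$ and $Y^*=Z$ produce the same data. Every unit's effect is zero under the first and one under the second.

### 4.2 Example 2: The coin is shared through a measured collider

Replace the common cause by $Y^*\leftarrow B\to C\leftarrow U\to R$ and add $C\to R$, where $C$ is measured and $U$ is a second hidden fair coin. Put $C=B\oplus U$. Then $C$ is independent of $B$, yet the equation for $R$ can recover $B=C\oplus U$. So the argument of Example 1 still applies. The general proof repeats this step along a path.

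### 4.3 Example 3: The printed conditions are not necessary

Let $M$ be a measured record of the treatment actually taken, with

$$Z\to M\to Y^*,\qquad M\to R,\qquad Y^*\leftarrow B\to R.$$

Here $Z$ is not a parent of $R$, and $(R\perp Z\mid M)_{\mathcal G}$. For either reason the printed theorem declares the effect identifiable.

Let $B$ be a hidden fair coin, and let the errors $N,N'$ be bits that equal one with probability $1/4$. Put $M=Z\oplus N$ and $R=M\oplus B$, and compare

$$Y^*=B\oplus N'\qquad\text{with}\qquad Y^*=M\oplus N'.$$

Respondents have $M=B$, so the data coincide. The ATE is $0$ in the first model and $10/16-6/16=1/4$ in the second. The same values hold for $\mathrm{ATE}_{R=0}$, because $R$ is independent of $(N,N')$. Neither effect is identified, although every possible data record has positive probability. Thus the first and third printed conditions both need to change.

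## 5 When and why attrition prevents identification

**Theorem 2 (Identification conditional on $R=0$, corrected).** *In a SADAG in which $Z$ is an ancestor of $Y^*$, with models as in Section 3.1, the ATE is not identifiable conditional on $R=0$ if and only if:*

1. *$Z$ is an ancestor of $R$;*
2. *$Y^*$ and $R$ have a common ancestor other than $Z$; and*
3. *no measured set $S$ satisfies $(R\perp Y^*\mid S)_{\mathcal G}$, and no pre-treatment set $S$ satisfies $(R\perp Z\mid S)_{\mathcal G}$.*

*Proof.* **(If.)** Let $A$ be the set of nodes that are ancestors of $Y^*$ or of $R$. Note that $R$ has no child in $A$.

*Step 1: Find a chain.* By condition 3, some path from $Y^*$ to $R$ is open given $A\cap(X\cup\{Z\})$. Its colliders lie in $A$. So do its other nodes, each being an ancestor of a collider or an endpoint. List these other nodes in order as

$$Y^*=H_0,\ H_1,\ \dots,\ H_k=R.$$

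Since the path is open, none of them is in $X\cup\{Z\}$. Consecutive nodes $H_{i-1},H_i$ are either joined by an arrow of the path or have a single collider between them. Let $C_i$ be the head of that arrow, or that collider.

*Step 2: Share a coin.* Each $H_i$ tosses an independent fair coin $U_i$. Node $C_i$ announces $D_i=U_{i-1}\oplus U_i$, and $Z$ announces $T=\mathbf 1\{Z=z'\}$. The *message* of a node in $A$ is the list of announcements made by its ancestors, followed by its own coin if it has one. Every node can compute its message from its parents' messages and its own error term.

The $D_i$ sum to $U_0\oplus U_k$, so we can define

$$B\;=\;U_0\oplus\bigoplus_{i\in J}D_i\;=\;U_k\oplus\bigoplus_{i\notin J}D_i,\qquad J=\{i: C_i\text{ is an ancestor of }Y^*\}.$$

The message of $Y^*$ determines the first expression. The message of $R$ determines the second, because $C_i$ is an ancestor of $R$ when $i\notin J$. Both messages contain $T$. Turning over all the coins changes $B$ but leaves $Z$ and every $D_i$ unchanged. Hence $B$ is fair and independent of $(Z,D_1,\dots,D_k)$.

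*Step 3: Swap the coin for the treatment.* Let each node of $A\setminus\{Z,Y^*,R\}$ take its message as its value. Let the nodes outside $A$, other than $Y$, be constant. Write $F\in[0,1)$ for the message of $Y^*$ read as a binary fraction. Define two models by

$$R=T\oplus B,\qquad\text{and}\qquad Y^*=F+B\quad\text{or}\quad Y^*=F+T.$$

In both, the children of $Y^*$ read its message from its fractional part.

Covariates hold only announcements, so $P(R=0\mid Z,X)=1/2$. Respondents have $B=T$, so the two models give the same $(Z,X,R,Y)$. Changing $Z$ from $z''$ to $z'$ raises $T$ by one and leaves $B$ fixed. So every unit's effect is larger by exactly one in the second model, and neither $\mathrm{ATE}$ nor $\mathrm{ATE}_{R=0}$ is identified.

**(Only if.)** Suppose first that $(R\perp Y^*\mid S)_{\mathcal G}$ for a measured $S$. Adding the parentless node $Z$ to $S$ opens no path, so assume $Z\in S$. Randomization and Theorem 1 give

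$$E[Y^*(z)]=E[Y^*\mid Z=z]=E\big[\,E[Y\mid S,R=0]\,\big|\,Z=z\big], \tag{1}$$

which identifies the ATE. This case includes the failure of condition 2, with $S=\{Z\}$. Indeed, a path open given $Z$ avoids $Z$ and has no collider, so it contains a common ancestor of its endpoints.

Suppose next that $Z$ is not an ancestor of $R$. Then $R$ and $Y^*(z)$ are functions of errors independent of $Z$, so

$$E[Y^*(z)\mid R=0]=E[Y\mid Z=z,R=0], \tag{2}$$

which identifies $\mathrm{ATE}_{R=0}$. This case includes the remaining failure of condition 3, because a pre-treatment set cannot block a directed path from $Z$ to $R$. ∎

**Remark 1.** The proof shows that condition 3 implies condition 2. It also implies condition 1: if $Z$ is not an ancestor of $R$, every path between them has a collider, and the empty set separates them.

The same coin decides when the full ATE can be recovered, which is the subject of Theorem 4 in the original paper.

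**Corollary 1 (The ATE for all units).** *In the setting of Theorem 2, the ATE is identified if and only if some measured set d-separates $Y^*$ from $R$.*

*Proof.* Equation 1 gives sufficiency. If no such set exists, Steps 1 and 2 provide $B$, whose construction did not use condition 1. In Step 3 put $R=B$, and compare $Y^*=F$ with $Y^*=F+TB$. The data agree and the ATEs differ by $1/2$. ∎

| | Some measured set separates $Y^*$ from $R$ | None does |
|---|---|---|
| $Z$ is not an ancestor of $R$ | ATE identified | $\mathrm{ATE}_{R=0}$ identified, ATE not |
| $Z$ is an ancestor of $R$ | ATE identified | Neither identified |

*Table 1: Summary of Theorem 2 and Corollary 1, under their assumptions.*

## 6 Discussion

The proof does not distinguish a mediating outcome from a collider, since both are chains in Step 1. It needs neither faithfulness nor any completeness theorem. Because the two models disagree by the same amount for every unit, one comparison rules out every estimator of either average.

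The class of models matters. The construction uses multi-valued variables and lets some covariates copy others. Theorem 2 therefore makes no claim about narrower classes, such as models with a binary outcome or with strictly positive distributions. Strict positivity can help in two ways.

First, some post-treatment covariates become useful for comparing respondents. An example is $M$ in the graph $Z\to M\to R\leftarrow U\to Y^*\leftarrow Z$. Appendix A determines exactly when such conditioning succeeds, and shows that it never does under the printed conditions.

Second, other formulas become available. Take $Z\to M\to Y^*\leftarrow U\to R\leftarrow Z$, with $M$ measured and $U$ hidden. The printed conditions hold. Yet the error of $M$ is independent of $Z$, $R$ and the other inputs to $Y^*$, so in finite, strictly positive models

$$E[Y^*(z)\mid R=0]=\sum_{m,w}P(m\mid z)\,P(Z=w\mid R=0)\,E[Y\mid Z=w,m,R=0].$$

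This is a front-door argument, a strategy that Martel García (2013) expressly sets aside.

## 7 Conclusion

In nonparametric models with positive response probabilities, and with a directed path from treatment to outcome, attrition defeats identification for one reason. The outcome and the response mechanism can share a coin that the covariates do not reveal, and response can depend on whether that coin matches the treatment. If the graph forbids the first, Equation 1 recovers the effect for all units. If it forbids the second, Equation 2 recovers the effect for respondents.

## A Conditioning in strictly positive models

Theorem 2 does not depend on this appendix. It treats a second reading of the original statement, in which overlap is guaranteed and only conditioning is allowed.

Call a model *positive* if every node has finitely many values, and every node except $Y$ takes each of its values with positive probability whatever its parents' values. For $S\subseteq X$ put $\mu(z,s)=E[Y\mid Z=z,S=s,R=0]$ and

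$$\theta_S=\sum_s\big[\mu(z',s)P(s\mid z')-\mu(z'',s)P(s\mid z'')\big],$$

$$\phi_S=\sum_s\big[\mu(z',s)-\mu(z'',s)\big]P(s\mid R=0).$$

Conditioning on $S$ *works* if $\theta_S=\mathrm{ATE}$ in all positive models, or $\phi_S=\mathrm{ATE}_{R=0}$ in all positive models.

Let $K$ be the set of nodes other than $Z$ on directed paths from $Z$ to $Y^*$. Let $I$ be the set of their parents outside $K\cup\{Z\}$. No node of $I$ descends from $Z$. Call $S\subseteq X$ *admissible* if it contains no descendant of a node in $K$ and d-separates $Z$ from $I\setminus S$. This notion, and the two cases below, are modelled on Shpitser, VanderWeele and Robins (2010). Pre-treatment sets are admissible, since every path from $Z$ to $I$ has a collider that descends from $Z$.

**Theorem 3 (Conditioning in positive models).** *In a SADAG in which $Z$ is an ancestor of $Y^*$, conditioning works for some set if and only if a measured set d-separates $R$ from $Y^*$ or an admissible set d-separates $R$ from $Z$.*

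*Proof.* **(If.)** Equation 1 covers the first alternative. In the second, $R$ cannot descend from $K$, for otherwise a directed path from $Z$ to $R$ would be open given the admissible set $S$. So the errors of $K$ are independent of $(Z,S,R,I)$. These errors and $I$ determine $Y^*(z)$. By Theorem 1, $Z$ is independent of $(R,I\setminus S)$ given $S$, and hence of $(R,Y^*(z))$ given $S$. Thus $\mu(z,s)=E[Y^*(z)\mid s,R=0]$ and $\phi_S=\mathrm{ATE}_{R=0}$.

**(Only if.)** Suppose neither alternative holds, and fix $S$.

It suffices to give finite counterexamples in which every mean $\mu(z,s)$ carrying positive weight is defined. To make such a model positive, extend its equations arbitrarily to all parent values, and let each node other than $Z$ and $Y$ take a uniformly random value with probability $\varepsilon$. As $\varepsilon\to0$ the effects converge. So does the formula, because its additional terms have bounded means and vanishing weights. A discrepancy therefore persists for small $\varepsilon$.

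By Remark 1 the conditions of Theorem 2 hold. Its two models have the same $\theta_S$ and different ATEs, so $\theta_S$ fails in one of them. For $\phi_S$, keep all nodes outside $A$ other than $Y$ constant. We may then assume $S\subseteq A$.

*Case 1: $S$ contains a descendant of some $V\in K$.* We can choose $V$ to be a child of $Z$. Put $V=T\oplus N$ with $P(N=1)=1/4$. Let the descendants of $V$ in $A\setminus\{R\}$ copy it, and set the remaining nodes of $A\setminus\{Z\}$, including $R$, to zero. Both arms occur in both strata, and $S$ determines $Y$. So $\phi_S=0$, while $\mathrm{ATE}_{R=0}=1/2$.

*Case 2: $S$ contains no such descendant.* Since $S$ is not an admissible separator, some path open given $S$ runs from $Z$ to $R$ or to a node of $I\setminus S$. As in Step 1, it lies in $A$.

Its second node is an ancestor of $R$. To see this, follow the arrows from $Z$ along the path. We reach either $R$ or a collider with a descendant in $S$. That descendant is in $A$, descends from $Z$, and is not in $K$, so it is an ancestor of $R$.

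List the non-colliders of the path, endpoints included. If it ends in $I$, continue the list along a directed path through $K$ to $Y^*$. This gives a second chain $Z=H'_0,\dots,H'_l\in\{R,Y^*\}$ that avoids $S$, possibly with repeated nodes.

Run Step 2 on both chains at once. On the second, use $U'_0=T$ and fresh coins $U'_1,\dots,U'_l$, and do not let $Z$ announce $T$. Then

$$T=D'_1\oplus\dots\oplus D'_l\oplus U'_l.$$

Each term on the right is in the message of $R$ or of $Y^*$. Only $D'_1$ involves $T$, and it is announced by the path's second node, so it reaches $R$. Hence $T=\alpha\oplus\beta$, where $R$ can compute $\alpha$, $Y^*$ can compute $\beta$, and $\beta$ depends only on the fresh coins. In Step 3 put

$$R=B\oplus\alpha,\qquad Y^*=F/4+(B\oplus\beta).$$

The nodes of $S$ hold only announcements. These are jointly independent of $Z$, since $(D'_1,\dots,D'_l)$ is uniform for either value of $T$. The coin $B$ is fair and independent of $Z$, the announcements and the fresh coins. So every stratum contains respondents from both arms. Respondents have $B=\alpha$, hence $Y=F/4+T$, which gives $\phi_S\ge 3/4$. But treatment affects $Y^*$ only through $F/4$, so $\mathrm{ATE}_{R=0}\le 1/4$. ∎
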